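\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\el}{e\ell}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Global Consistency of Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{LC} give conditions under which the global maximum of the profile empirical likelihood is strongly consistent over a closed, possibly unbounded, parameter space. We prove their theorem from the definition of the likelihood, using the strong law of large numbers and two elementary bounds on the logarithm. Explicit weights control the likelihood at the true value, and finitely many scalar statistics control it away from that value. The proof needs no Lagrange equation, no uniform law of large numbers and no uniform control of remainders. We read their condition at infinity as their own proof uses it, with the limits outside the expectations. An example shows that the statement is false when the limits are left inside, as printed. A separate lemma shows that first-moment envelopes are enough.
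\end{abstract}

\section{Introduction}

Let $x_1,\ldots,x_n$ be independent and identically distributed (iid) copies of $X$. Let the true parameter value $\theta^*\in\Theta\subset\bbR^q$ be specified by $\bbE\{g(X;\theta^*)\}=0$, where the estimating function $g$ takes values in $\bbR^m$. Call weights $p_1,\ldots,p_n$ \emph{feasible for $\theta$} if
\[
p_i>0,\qquad \sum_{i=1}^n p_i=1,\qquad \sum_{i=1}^n p_i\,g(x_i;\theta)=0 .
\]
The profile log empirical likelihood (EL) $\el_n(\theta)$ is the supremum of $\sum\log p_i$ over these weights \citep{Owen,QL}. A maximum EL estimator (MELE) $\hat\theta_n$ is a global maximizer of $\el_n$.

\citet{QL} find a local maximum of $\el_n$ near $\theta^*$, which leaves open whether a distant point does better. For parametric likelihood this possibility was ruled out by \citet{Wald}, and for M-estimators by \citet{Huber}. For EL, \citet[Theorem 3.1]{NS} prove consistency in probability when $\Theta$ is compact and $\sup_\theta\norm{g(X;\theta)}$ has more than two moments. They use three lemmas on the dual problem and a uniform law of large numbers. \citet{KTA} follow Wald's approach for conditional moment restrictions. \citet[Theorem 1]{Gao} states an almost sure result under conditions of Huber's type, which require the fluctuation of $g$ at infinity to be smaller than its mean. \citet[Theorem 2.5]{LC} obtain strong consistency with neither this requirement nor compactness. We know of no other proof at that level of generality.

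Their proof also works with the dual problem. At $\theta^*$ it needs the almost sure order of the Lagrange multiplier, for which it refers to an adaptation of Owen's argument, and the law of the iterated logarithm. Elsewhere it expands the dual function at a trial multiplier that varies with $\theta$. A five-part lemma makes the expansion uniform, first over small balls and then near infinity. How much of this work does the theorem need?

We keep the outline common to \citet{NS} and \citet{LC}, a comparison of the likelihood at $\theta^*$ with the likelihood elsewhere, and we keep Wald's finite covering. Each side of the comparison then takes a few lines. At $\theta^*$ it is enough to write down one set of feasible weights. On a small ball, or near infinity, all the constraints indexed by $\theta$ imply a single inequality $\sum p_if(x_i)\le0$, where $\bbE f(X)>0$. The parameter thus disappears before any limit is taken, and no uniformity is left to prove.

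Section 2 contains the whole proof. Section 3, which the proof does not use, examines the wording of the condition at infinity.

\section{Global consistency of the MELE}

The MELE minimizes the profile EL ratio function
\[
W_n(\theta)=\inf\Big\{-\sum_{i=1}^n\log(np_i):\ p\text{ is feasible for }\theta\Big\},
\qquad \inf\emptyset=\infty .
\]
We write $\tau$ for the transpose, and $\theta$ always ranges over $\Theta$. The conditions of \citet{LC} are as follows.
\begin{itemize}
\item[(C1)] $\theta^*$ is the only solution of $\bbE\{g(X;\theta)\}=0$.
\item[(C2)] For each $\theta$, $\bbE\norm{g(X;\theta)}^3<\infty$ and $\bbE\{g(X;\theta)g^\tau(X;\theta)\}$ is positive definite.
\item[(C3)] For each compact $C\subset\Theta$ there is a function $G\ge 0$ with $\bbE G^2(X)<\infty$ such that $\norm{g(x;\theta)-g(x;\theta')}\le G(x)\norm{\theta-\theta'}$ for $\theta,\theta'\in C$.
\item[(C4)] $\Theta$ is closed.
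\item[(C5)] There is a continuous scaling $b(\theta)$ such that, with $h(x;\theta)=b^\tau(\theta)g(x;\theta)$ and
\[
H(x;r)=\sup_{\norm\theta\ge r}\norm{h(x;\theta)},\qquad
\Delta(x;r)=\sup_{\norm\theta,\norm{\theta'}\ge r}\norm{h(x;\theta)-h(x;\theta')},
\]
\begin{itemize}
\item[(i)] $\bbE H^2(X;r)<\infty$ for large $r$;
\item[(ii)] $\liminf_{\norm\theta\to\infty}\norm{\bbE\{h(X;\theta)\}}>0$;
\item[(iii)] $\bbE\{\lim_{r\to\infty}\Delta(X;r)\}=0$.
\end{itemize}
\end{itemize}
The scaling may be a scalar, a vector or a matrix, and C5 is void when $\Theta$ is bounded. The suprema are measurable because $h$ is continuous in $\theta$.

\medskip\noindent
{\sc Remark}. In \citet{LC}, C5(i) is printed with the limit inside the expectation:
\begin{equation}\label{literal}
\bbE\Big\{\limsup_{\norm\theta\to\infty}\norm{h(X;\theta)}^2\Big\}<\infty .
\end{equation}
The proof of their Lemma 2.4(e) uses it as a moment condition on $H(X;r)$ at a fixed $r$. In particular, it is invoked there for the almost sure bound $\max_{i\le n}H(x_i;r)=o(n^{1/3})$, which implies the form stated above by the Borel--Cantelli lemma. So we assume no more than they use. Under \eqref{literal} alone the theorem is false; see Section 3.1.

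\medskip
Two lemmas precede the theorem. Their proofs use the inequalities
\begin{equation}\label{logs}
\log(1+y)\le y\quad(y>-1),\qquad \log(1+y)\ge y-y^2\quad(|y|\le 1/2).
\end{equation}
They also use the strong law of large numbers, and the fact that the mean of $n$ centred iid variables with finite variance is $o(n^{-1/4})$ almost surely. The latter is Kolmogorov's criterion with $\sum i^{-3/2}<\infty$ \citep[Section 2.5]{Durrett}. All limits and orders in $n$ below hold almost surely.

\begin{lemma}\label{upper}
Let $z_i=g(x_i;\theta^*)$ and $\bar z_n=n^{-1}\sum z_i$. Under C1 and C2,
\[
W_n(\theta^*)=O(n\norm{\bar z_n}^2)=o(n^{1/2}).
\]
\end{lemma}

We use the linear calibration weights of survey sampling \citep{DS}, in the instrument form of \citet{ES}. Linear weights are a known way to bound the EL ratio; see, for example, \citet[Lemma 1]{Namkoong}. Taking the instrument bounded, much as \citet{KOE} tilt by a trimmed moment function, makes their positivity immediate.

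\begin{proof}
Let $u_i=z_i/(1+\norm{z_i})$. The matrix $V_n=n^{-1}\sum z_iu_i^\tau$ converges to $\bbE\{z_1z_1^\tau/(1+\norm{z_1})\}$, which is positive definite because $\bbE(z_1z_1^\tau)$ is. For large $n$ put $y_i=-u_i^\tau V_n^{-1}\bar z_n$. Then
\[
\sum_{i=1}^n(1+y_i)z_i=0,\qquad
\max_i|y_i|\le\norm{V_n^{-1}\bar z_n}=O(\norm{\bar z_n})=o(n^{-1/4}).
\]
With $\bar y=n^{-1}\sum y_i$, the weights $p_i=(1+y_i)/\{n(1+\bar y)\}$ are therefore feasible for $\theta^*$ when $n$ is large. By \eqref{logs},
\[
W_n(\theta^*)\le n\log(1+\bar y)-\sum_{i=1}^n\log(1+y_i)\le\sum_{i=1}^ny_i^2=O(n\norm{\bar z_n}^2).\qedhere
\]
\end{proof}

Say that an integrable function $f$ \emph{excludes} a set $A\subset\Theta$ if $\bbE f(X)>0$ and, for each $\theta\in A$, there is a vector $a(\theta)$ such that
\[
f(x)\le a^\tau(\theta)g(x;\theta)\quad\text{for all }x .
\]

\begin{lemma}\label{lower}
If $f$ excludes $A$ and $\bbE f^2(X)<\infty$, then
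$\liminf_n n^{-1/2}\inf_{\theta\in A}W_n(\theta)>0$.
\end{lemma}

Bounding $W_n$ from below with a trial multiplier is standard \citep{NS,CVA}, and \citet{GSA} give a related finite-sample bound for a scalar mean. Here one scalar $t$ serves the whole of $A$.

\begin{proof}
Write $f_i=f(x_i)$. If $p$ is feasible for some $\theta\in A$, then
$\sum p_if_i\le a^\tau(\theta)\sum p_ig(x_i;\theta)=0$.
Hence, for any $t\ge0$ with $t\max_i|f_i|\le1/2$, the first inequality in \eqref{logs} gives
\[
\sum_{i=1}^n\log\{np_i(1+tf_i)\}\le\sum_{i=1}^n\{np_i(1+tf_i)-1\}=nt\sum_{i=1}^np_if_i\le0 .
\]
Rearranging and using the second inequality, we get
\begin{equation}\label{key}
\inf_{\theta\in A}W_n(\theta)\ge\sum_{i=1}^n\log(1+tf_i)\ge t\sum_{i=1}^nf_i-t^2\sum_{i=1}^nf_i^2 .
\end{equation}
For large $n$ we may take $t=\frac12(\sum f_i^2)^{-1/2}$. The right side is then
\[
\frac{\sum f_i}{2(\sum f_i^2)^{1/2}}-\frac14
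=n^{1/2}\left[\frac{\bbE f(X)}{2\{\bbE f^2(X)\}^{1/2}}+o(1)\right].\qedhere
\]
\end{proof}

We can now prove the theorem of \citet{LC}.

\begin{theorem}\label{main}
Under C1--C5, for each $\epsilon>0$, almost surely
\begin{equation}\label{sep}
\inf_{\norm{\theta-\theta^*}\ge\epsilon}W_n(\theta)>W_n(\theta^*)\quad\text{for all large }n .
\end{equation}
Consequently $\hat\theta_n\to\theta^*$ almost surely, for every choice of the MELE.
\end{theorem}

\begin{proof}
By the two lemmas, it suffices to cover $\{\theta:\norm{\theta-\theta^*}\ge\epsilon\}$ by finitely many sets, each excluded by a square integrable function.

Suppose $\Theta$ is unbounded. Since $\Delta\le2H$ and both decrease in $r$, C5(i), C5(iii) and dominated convergence give $\bbE\Delta(X;r)\to0$. By C5(ii), we can fix a large $r$ and a point $\theta_0$ with $\norm{\theta_0}\ge r$ such that $\mu=\bbE\{h(X;\theta_0)\}$ satisfies $\norm\mu>\bbE\Delta(X;r)$. The square integrable function
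\[
f(x)=\mu^\tau h(x;\theta_0)-\norm\mu\,\Delta(x;r)
\]
has positive mean, and is at most $\mu^\tau h(x;\theta)=\{b(\theta)\mu\}^\tau g(x;\theta)$ when $\norm\theta\ge r$. So it excludes $\{\theta:\norm\theta\ge r\}$. If $\Theta$ is bounded, choose $r$ so that this set is empty.

The set $C=\{\theta:\norm\theta\le r,\ \norm{\theta-\theta^*}\ge\epsilon\}$ is compact by C4. Take $G$ from C3. For any $\theta_0\in C$, the vector $\mu=\bbE\{g(X;\theta_0)\}$ is nonzero by C1, so $\norm\mu>\rho\,\bbE G(X)$ for some $\rho>0$. The square integrable function
\[
f(x)=\mu^\tau g(x;\theta_0)-\norm\mu\,\rho\,G(x)
\]
has positive mean, and is at most $\mu^\tau g(x;\theta)$ on $\{\theta\in C:\norm{\theta-\theta_0}<\rho\}$. So it excludes this set. Finitely many such sets cover $C$, which proves \eqref{sep}. Taking $\epsilon=1,1/2,1/3,\ldots$ gives the convergence.
\end{proof}

\noindent
{\sc Remark}. A MELE exists for all large $n$. Indeed, when zero weights are allowed, the feasible pairs $(\theta,p)$ with $\norm{\theta-\theta^*}\le1$ form a compact set. The product $\prod p_i$ attains its maximum there, and by \eqref{sep} this maximum is global.

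\section{The condition at infinity}

We first show that the printed form \eqref{literal} cannot replace C5(i). We then show that the only thing it lacks is the interchange of limit and expectation in C5(iii). Finally, we treat an application in \citet{LC} where this interchange fails.

\subsection{A counterexample to the printed form}

Let $X$ be standard normal, $m=q=1$ and $\Theta=\{0\}\cup\{\theta:|\theta|\ge1\}$. Put $g(x;0)=x$ and, for $|\theta|\ge1$,
\[
g(x;\theta)=x-\frac1\theta-\sign(\theta)\,s(x;\theta),\qquad
s(x;\theta)=\frac{(|x|-|\theta|)_+}{\bbE(|X|-|\theta|)_+}.
\]
Take $b=1$. For $\theta\ne0$ we have $|\bbE g(X;\theta)|=1+1/|\theta|$, which gives C1 with $\theta^*=0$, and C5(ii). Each $g(X;\theta)$ is nonconstant and has all moments, which gives C2. The denominator of $s$ is positive and Lipschitz in $\theta$, so C3 holds with $G$ a multiple of $1+|x|$. Condition C4 is clear. Lastly, $g(x;\theta)=x-1/\theta$ once $|\theta|\ge\max(1,|x|)$, so \eqref{literal} and C5(iii) hold.

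By the inequality of arithmetic and geometric means, $W_n(\theta)\ge0$, with equality exactly when $\sum g(x_i;\theta)=0$. Almost surely the sample mean $\bar x_n$ is nonzero, so $\theta=0$ is not a root. For $|\theta|\ge1$ the equation reads
\[
\theta\bar x_n=1+\frac{|\theta|}{n}\sum_{i=1}^ns(x_i;\theta),
\]
and it forces $|\theta|\ge1/|\bar x_n|$. Now $\bar x_n=o(n^{-1/4})$, while $\max_i|x_i|\le(\sum x_i^4)^{1/4}=O(n^{1/4})$. Hence $1/|\bar x_n|>\max(1,|x_1|,\ldots,|x_n|)$ for large $n$, and every $s(x_i;\theta)$ vanishes when $|\theta|\ge1/|\bar x_n|$. The equation then has the single root $1/\bar x_n$. Almost surely, the MELE is therefore unique for all large $n$, and
\[
|\hat\theta_n|=1/|\bar x_n|\to\infty .
\]

The gap in $\Theta$ only serves to make the MELE unique. If we fill it with $g(x;\theta)=x-\theta\{1+s(x;1)\}$ for $|\theta|<1$, the same conditions hold on $\Theta=\bbR$, and $1/\bar x_n$ remains a global maximizer.

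\subsection{Integrable envelopes}

Another way to read the printed conditions is to keep \eqref{literal} and to move only the limit in C5(iii) outside the expectation. This assumption is weaker than C5, and the theorem still holds under it. We need one more lemma, which is proved in the appendix.

\begin{lemma}\label{product}
Let $(Z_i,Y_i)$ be iid pairs with $Z_i\in\bbR^m$, $\bbE Z_1=0$, $\bbE\norm{Z_1}^3<\infty$, $Y_i\ge0$ and $\bbE Y_1<\infty$. Then $\norm{\bar Z_n}^2\max_{i\le n}Y_i\to0$ almost surely.
\end{lemma}

\begin{theorem}\label{L1}
Theorem \ref{main} remains true if C5(i) and C5(iii) are replaced by the single condition $\lim_{r\to\infty}\bbE\Delta(X;r)=0$, and C3 requires only $\bbE G(X)<\infty$.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{main} yields the same finite cover, now with integrable excluding functions. Let $f$ exclude $A$. Put $M_n=\max_{i\le n}|f_i|$, which is positive for large $n$, and choose $c\in(0,1/2]$ with $\delta=\bbE\{f(X)-c|f(X)|\}>0$. Inequality \eqref{key} with $t=c/M_n$ gives
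\[
\inf_{\theta\in A}W_n(\theta)\ge\frac c{M_n}\sum_{i=1}^n(f_i-c|f_i|)=\{c\delta+o(1)\}\frac n{M_n}.
\]
By Lemmas \ref{upper} and \ref{product}, $W_n(\theta^*)=O(n\norm{\bar z_n}^2)=o(n/M_n)$. This proves \eqref{sep}.
\end{proof}

The order $n/M_n$ agrees with the one found by \citet[Theorem 3.4]{GC} for a single misspecified scalar constraint, under assumptions on the sample extremes.

\subsection{Asset pricing}

In Section 4.4 of \citet{LC}, $x=(u,v)$ has independent $N(0,0.16)$ components, $\Theta=\bbR$, and
\[
g_1(x;\theta)=\exp\{-0.72-\theta(u+v)+3v\}-1,\qquad g_2(x;\theta)=v\,g_1(x;\theta).
\]
With the scaling chosen there, $h(x;\theta)\to0$ for every $x$, while $\norm{\bbE h(X;\theta)}\to0.16$. So that scaling satisfies C5 only in its printed form. The claimed consistency is nevertheless correct.

With $k(\theta)=\exp(0.16\theta^2-0.48\theta)$, the two means are $k(\theta)-1$ and $0.16(3-\theta)k(\theta)$, so C1 holds with $\theta^*=3$. The components of $g$ are linearly independent and have all moments, which gives C2. On $[-r,r]$, C3 holds with $G(x)=(1+|v|)|u+v|\exp(r|u+v|+3v)$. Condition C5 entered the proof of Theorem \ref{main} only to exclude large $|\theta|$, and here we can do so directly. The function
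\[
f_r(x)=\min\Big\{2,\ \inf_{\theta\ge r}g_1(x;\theta)\Big\}
\]
takes values in $[-1,2]$. As $r\to\infty$ it tends to $2$ if $u+v<0$ and to $-1$ if $u+v>0$. Hence $\bbE f_r(X)\to1/2$, and $f_r$ excludes $[r,\infty)$ for large $r$, with $a(\theta)=(1,0)^\tau$. The infimum over $\theta\le-r$ deals with $(-\infty,-r]$ in the same way. The MELE is thus strongly consistent.

\section{Conclusion and discussions}

Global consistency follows from two bounds: $W_n$ is $o(n^{1/2})$ at the true value, and at least a multiple of $n^{1/2}$ outside any neighbourhood of it. Neither bound requires the optimal weights. The proof in Section 2 uses no third moments, and it needs positive definiteness only at $\theta^*$. It also covers approximate maximizers, since it shows that any sequence $\tilde\theta_n$ with $W_n(\tilde\theta_n)=o(n^{1/2})$ converges to $\theta^*$. Conditions C3--C5 serve only to produce finitely many excluding functions. When they fail or are hard to check, one can look for such functions directly, as in the asset pricing model.

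\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{product}}.
By treating the coordinates separately, we may assume that the $Z_i$ are real. Let $N$ range over $1,2,4,\ldots$, and for $i\le N$ put
\[
T_{N,i}=\max_{n\le N}\Big|\sum_{j\le n,\ j\ne i}Z_j\Big| .
\]
For independent centred variables $\xi_j$, the inequalities of Doob and of Marcinkiewicz and Zygmund \citep{CT} give
\[
\bbE\max_{n\le N}\Big|\sum_{j\le n}\xi_j\Big|^3\le B\,\bbE\Big(\sum_{j\le N}\xi_j^2\Big)^{3/2}
\]
with an absolute constant $B$. By Jensen's inequality, it follows that $\bbE T_{N,i}^3\le BN^{3/2}\bbE|Z_1|^3$.

Fix $\epsilon>0$. Since $T_{N,i}$ is independent of $Y_i$, Markov's inequality conditional on $Y_i$ and a union bound over $i$ yield
\[
P\Big(\max_{i\le N}T_{N,i}^2Y_i>\epsilon N^2\Big)\le K_\epsilon\,N\,\bbE\min\{1,(Y_1/N)^{3/2}\},
\]
where $K_\epsilon$ does not depend on $N$. For every $y\ge0$, summing two geometric series gives
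\[
\sum_NN\min\{1,(y/N)^{3/2}\}=\sum_{N\le y}N+y^{3/2}\sum_{N>y}N^{-1/2}\le6y .
\]
The probabilities are therefore summable, and $\max_{i\le N}T_{N,i}^2Y_i=o(N^2)$ by the Borel--Cantelli lemma.

Given $n$, take $N$ with $N/2<n\le N$. For $i\le n$ we have $n|\bar Z_n|\le T_{N,i}+|Z_i|$. Hence
\[
n^2\bar Z_n^2\max_{i\le n}Y_i
\le2\max_{i\le N}T_{N,i}^2Y_i+2\Big(\sum_{j\le n}|Z_j|^3\Big)^{2/3}\sum_{j\le n}Y_j
=o(n^2)+O(n^{5/3}),
\]
and the lemma follows. \qed

\end{document}
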